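\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\tG}{\mathcal{G}}
\newcommand{\tX}{\mathcal{X}}
\newcommand{\tY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\spn}{span}

\title{The Least Nonnegative Rank Compatible with a Tucker Core}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large tensors are often compressed to a Tucker core before they are decomposed
into rank-1 terms. The minimal core determines the real rank of the tensor, but
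not its nonnegative rank. Here, we ask how small the nonnegative rank can be
among all nonnegative tensors that have a given core and loading matrices of
full column rank. For matrices, the answer is the rank of the core. For a
nonnegative $d$-way core of real rank $R$ with nonnegative loadings, we prove
that the answer is at most $(d-1)(R-1)+1$, and at most $R+n-1$ for a three-way
core with smallest side $n$. Both bounds are attained. When the polyadic factor
matrices of the core have full column rank, we give an exact formula. Allowing
real loadings brings the answer down to $R$ throughout the Kruskal range, but
not in general. For every $n\ge 8$ there is a three-way core with smallest side
$n$ for which it is at least $R+n-7$. For order $d\ge4$, the supremum of its
ratio to $R$ lies between $\lfloor d/2\rfloor-1$ and $d-1$.
\end{abstract}

\section{Introduction}

Spectra, counts and joint probabilities are recorded as nonnegative multi-way
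arrays. A standard way to analyze such an array is to write it as a sum of as
few rank-1 tensors as possible, which is its Canonical Polyadic Decomposition
(CPD) \cite{KB}. If the terms are required to be nonnegative, they can be read
as the components of a mixture \cite{LC}, and the least number of them is the
nonnegative rank.

To reduce the cost of the computation, the array is often compressed first. In
the CANDELINC approach \cite{CPK,BA}, one computes a Tucker decomposition,
decomposes its small core, and maps the result back through the loading
matrices. Over the reals this is exact, because a tensor and its minimal Tucker
core have the same rank.

The nonnegative rank behaves differently. Cohen, Comon and Gillis \cite{CCG}
studied when it passes to a nonnegative core. Alexandrov, DeSantis, Manzini and
Skau \cite{ADMS} developed a nonnegative CANDELINC around minimal nonnegative
Tucker decompositions, and showed that the core of such a decomposition can have
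a larger nonnegative rank than the tensor. Both works fix the tensor and look
for a good core.

Read in the other direction, their examples say that loading matrices can lower
the nonnegative rank of a core without losing any linear information. There can
be a great deal to lower, since the nonnegative rank is unbounded already for
matrices of rank three \cite{FRT}. For tensors, the two ranks can differ even in
real rank two \cite{ARSZ}; see \cite{QCL} for their general comparison. This
suggests a question that we have not found in the literature. \emph{Given the
core, how far can loading matrices of full column rank lower the nonnegative
rank, and can they always bring it down to the real rank?}

In this work, we call the lowest attainable value the \emph{floor} of the core.
In Section~\ref{sec:positive}, we show that it is the length of a shortest
decomposition whose terms are all positive at a common point
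(Proposition~\ref{prop:floor}). For matrices it equals the rank. For a $d$-way
core of rank $R$ it is at most $(d-1)(R-1)+1$, and for a three-way core with
smallest side $n$ it is at most $R+n-1$ (Theorem~\ref{thm:upper}). In
Section~\ref{sec:nonneg}, we treat nonnegative cores with nonnegative loadings.
We determine the floor exactly when the CPD factor matrices have full column
rank (Theorem~\ref{thm:formula}), and we show that both upper bounds are
attained (Theorem~\ref{thm:sharp}). In Section~\ref{sec:real}, we allow real
loadings. The floor then equals the rank in a range that contains Kruskal's
(Proposition~\ref{prop:kruskal}). Our main result is that this extra freedom
nevertheless saves at most six terms in the worst three-way case: for $n\ge8$,
the largest gap between floor and rank among cores with smallest side $n$ lies
between $n-7$ and $n-1$ (Theorem~\ref{thm:threeway}). Finally, for $d\ge 4$ the
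supremum of the ratio of floor to rank lies between $\lfloor d/2\rfloor-1$ and
$d-1$ (Theorem~\ref{thm:dway}). We do not determine the exact values in these
last two statements.

Several of our lower bounds apply the splitting theorem of Lovitz and Petrov
\cite{LP} to the irreducible pieces of a relation between two decompositions.
This method is theirs. Wang and Yuan \cite{WY1,WY2} developed it for comparing
two nonnegative decompositions, whereas here one of the two has terms of both
signs. The tensors of Theorem~\ref{thm:threeway} have too many terms for the
splitting theorem. For them we prove a uniqueness statement about decompositions
with a few extra terms (Theorem~\ref{thm:rigid}), of the kind introduced in
\cite{LP}.

\section{Positive Decompositions of Real Valued Tensors}
\label{sec:positive}

Throughout, tensors have order $d\ge2$, rank-1 tensors are nonzero, and $\one$
is the all-ones vector. The symbol $\times_i$ denotes multiplication by a matrix
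in mode $i$, and $\rank$ and $\rank_+$ denote the real and the nonnegative rank.
The \emph{factor matrices} of a decomposition
$\sum_l a_l^{(1)}\otimes\dots\otimes a_l^{(d)}$ are the $d$ matrices with
columns $a_l^{(i)}$.

\begin{definition}
A \emph{core} is a tensor $\tG\in\RR^{n_1\times\dots\times n_d}$ whose $i$-th
unfolding has rank $n_i\ge1$ for every $i$. Consider all nonnegative tensors of
the form
\begin{equation}\label{eq:tucker}
  \tX=\tG\times_1F^{(1)}\times_2\dots\times_dF^{(d)},
\end{equation}
where each loading matrix $F^{(i)}$ is real, has full column rank, and has any
number of rows. The \emph{floor} $\fl(\tG)$ is the least value of
$\rank_+(\tX)$ among them. If $\tG\ge0$, the \emph{nonnegative floor}
$\fl_+(\tG)$ is the least value when the $F^{(i)}$ are also required to be
nonnegative.
\end{definition}

The decompositions \eqref{eq:tucker} are exactly the minimal Tucker
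decompositions with core $\tG$, in the sense of \cite{ADMS}. If $\tG$ and the
loadings are nonnegative, then the $i$-th unfolding of $\tX$ has both rank and
nonnegative rank $n_i$, so \eqref{eq:tucker} is also a minimal nonnegative
Tucker decomposition. Since the loadings have left inverses,
$\rank(\tX)=\rank(\tG)$. Hence $\rank(\tG)\le\fl(\tG)$, and for a nonnegative
core
\[
  \rank(\tG)\le\fl(\tG)\le\fl_+(\tG)\le\rank_+(\tG).
\]

\begin{definition}
Let $f=(f_1,\dots,f_d)$ with $f_i\in\RR^{n_i}$. The \emph{mass} of a tensor
$\tY$ at $f$ is $\tY(f)=\langle\tY,f_1\otimes\dots\otimes f_d\rangle$. A
decomposition of $\tY$ into rank-1 terms is \emph{$f$-positive} if every term
has positive mass at $f$. We let $\pi_f(\tY)$ be the least length of such a
decomposition, or $\infty$ if there is none. We write $f>0$ if all entries of
all the $f_i$ are positive.
\end{definition}

The next proposition replaces each loading matrix by a single vector. A similar
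half-space condition governs semi-nonnegative matrix factorization \cite{GK}.

\begin{proposition}\label{prop:floor}
If $\pi_f(\tY)<\infty$, then for all small $\delta>0$ the matrices
$F^{(i)}=\one f_i^\top+\delta I$ are invertible and map $\tY$ to a nonnegative
tensor of nonnegative rank at most $\pi_f(\tY)$. For every core, and every
nonnegative core respectively,
\[
  \fl(\tG)=\min_f\pi_f(\tG),\qquad \fl_+(\tG)=\min_{f>0}\pi_f(\tG).
\]
\end{proposition}

\begin{proof}
Take an $f$-positive decomposition. After changing the signs of an even number
of factors in each term, every mode-$i$ factor $x$ satisfies $f_i^\top x>0$.
Then $F^{(i)}x=(f_i^\top x)\one+\delta x$ is positive for small $\delta$. The
matrix $F^{(i)}$ is singular for only finitely many $\delta$, and it is
nonnegative if $f>0$. This proves the first claim and both inequalities
``$\le$''.

Conversely, let $\tX\ge0$ be as in \eqref{eq:tucker}, and put
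$f_i^\top=\one^\top F^{(i)}$. The sum of the entries of $\tX$ is $\tG(f)>0$, so
each $f_i$ is nonzero. If the loadings are nonnegative, then $f>0$. Choose a
left inverse $K_i$ of $F^{(i)}$ and a vector $v_i$ with $f_i^\top v_i=1$, and
set
\[
  L_i=K_i+v_i(\one^\top-f_i^\top K_i).
\]
Then $L_iF^{(i)}=I$ and $f_i^\top L_i=\one^\top$. Applying the $L_i$ to a
nonnegative decomposition of $\tX$ gives a decomposition of $\tG$. The mass of
each new term at $f$ is the sum of the entries of the old term, which is
positive. Thus $\pi_f(\tG)\le\rank_+(\tX)$.
\end{proof}

\subsection{Removing Terms of Negative Mass}

For matrices, positivity costs nothing.

\begin{lemma}\label{lem:matrix}
If $M$ is a matrix with $M(f)>0$, then $\pi_f(M)=\rank(M)$.
\end{lemma}

\begin{proof}
Write $M=AB^\top$, where $A$ and $B$ have $\rho=\rank(M)$ columns. Put
$\alpha=A^\top f_1$ and $\gamma=B^\top f_2$, so that
$\alpha^\top\gamma=M(f)>0$. Choose vectors $v_1,\dots,v_\rho$ that span
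$\alpha^\perp$ and sum to zero, and let $S$ have the columns $\gamma/\rho+v_j$.
Their span contains $\gamma$ and $\alpha^\perp$, so $S$ is invertible. Moreover,
$S^{-1}\gamma=\one$ and $\alpha^\top S=(M(f)/\rho)\one^\top$. Every term of
$M=(AS)(S^{-1}B^\top)$ therefore has mass $M(f)/\rho$.
\end{proof}

In higher order, we remove one mode at a time by a variant of the usual
telescoping of a difference of products.

\begin{lemma}\label{lem:peel}
Let $\tY=\sum_{l=1}^m w_l\,x_l^{(1)}\otimes\dots\otimes x_l^{(d)}$, where
$f_i^\top x_l^{(i)}=1$ for all $i,l$ and the real weights satisfy
$\sum_lw_l>0$. Then $\pi_f(\tY)\le(d-1)(m-1)+1$. If $d=3$, then also
$\pi_f(\tY)\le m-1+\min_in_i$.
\end{lemma}

\begin{proof}
We use induction on $d$, starting from $d=1$, where $\tY$ is a single vector of
positive mass. Put $u=x_1^{(1)}$ and
$t_l=x_l^{(2)}\otimes\dots\otimes x_l^{(d)}$. For $\varepsilon>0$,
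\begin{equation}\label{eq:peel}
  \tY=u\otimes\tY'
  +\sum_{l=2}^m\bigl(\varepsilon u+w_l(x_l^{(1)}-u)\bigr)\otimes t_l,
  \qquad
  \tY'=w_1t_1+\sum_{l=2}^m(w_l-\varepsilon)t_l .
\end{equation}
Each of the $m-1$ terms in the first sum has mass $\varepsilon$. For small
$\varepsilon$, the tensor $\tY'$ satisfies the hypotheses in order $d-1$. This
gives the first bound. For $d=3$, order the modes so that $n_3$ is the smallest
side. Then $\tY'$ is a matrix of positive mass and of rank at most $n_3$, and
Lemma~\ref{lem:matrix} applies.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\tG$ be a $d$-way core of rank $R$. Then $\fl(\tG)\le(d-1)(R-1)+1$. If
$d=3$ and $n$ is the smallest side of $\tG$, then $\fl(\tG)\le R+n-1$. If
$\tG\ge0$, the same bounds hold for $\fl_+(\tG)$.
\end{theorem}

\begin{proof}
The set of $f$ with $\tG(f)>0$ is open and nonempty, and it contains every $f>0$
when $\tG\ge0$. Choose $f$ in this set, with $f>0$ in the nonnegative case, so
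that no term of a fixed CPD has mass zero. Rescale the factors of the CPD, and
apply Lemma~\ref{lem:peel} and Proposition~\ref{prop:floor}.
\end{proof}

In particular, both floors of a matrix equal its rank. The case $f_i=\one$ of
Lemma~\ref{lem:peel} has a probabilistic meaning. Suppose that a distribution of
$d$ variables with finite ranges is a signed mixture of $R$ product
distributions. Independently replace each variable by a uniform one with
probability $p<1$. If $p$ is close enough to $1$, the result is an ordinary
mixture of at most $(d-1)(R-1)+1$ product distributions.

\subsection{Comparing Two Decompositions}

A finite multiset of nonzero vectors \emph{splits} if it can be divided into two
nonempty parts whose spans meet only in zero.

\begin{theorem}[Lovitz and Petrov {\cite[Corollary 10]{LP}}]\label{thm:LP}
Consider a multiset of $s\ge2$ rank-1 tensors whose mode-$i$ factors span a
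space of dimension $r_i$. If $s\le1+\sum_i(r_i-1)$, then the multiset splits.
\end{theorem}

\begin{lemma}\label{lem:blocks}
Let $\tY=\sum_{l=1}^RP_l=\sum_jQ_j$ be two decompositions into rank-1 terms,
where the $P_l$ are linearly independent and the second decomposition is
$f$-positive. Then the terms can be partitioned into \emph{blocks}, each
consisting of a nonempty family $(P_l)_{l\in S}$ and of $q_S\ge1$ of the $Q_j$,
such that
\begin{equation}\label{eq:block}
  0<\sum_{l\in S}P_l(f)\le\tY(f),
  \qquad
  q_S\ge2-|S|+\sum_i\bigl(r_i(S)-1\bigr).
\end{equation}
Here $r_i(S)$ is the rank of the mode-$i$ factors of $(P_l)_{l\in S}$. The last
inequality also holds after the modes are merged into two or more groups.
\end{lemma}

\begin{proof}
Partition the multiset of all $P_l$ and all $-Q_j$ into minimal nonempty parts
with sum zero. Each part contains some $Q_j$, because the $P_l$ are independent.
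It contains some $P_l$, because the $Q_j$ have positive mass. The mass of
$\sum_{l\in S}P_l$ is the total mass of the $Q_j$ in the part, which proves the
first claim. If a part split, both of its pieces would have sum zero, contrary
to minimality. Theorem~\ref{thm:LP} now gives the bound on $q_S$, for any
grouping of the modes.
\end{proof}

\section{Nonnegative Loadings of Nonnegative Cores}
\label{sec:nonneg}

We begin with a small example of the phenomenon to be measured.

\begin{example}\label{ex:small}
The $2\times2\times2$ core
\[
  \tG=\one\otimes\one\otimes\one-e_1\otimes e_1\otimes e_1
  =e_2\otimes\one\otimes\one+e_1\otimes e_2\otimes\one+e_1\otimes e_1\otimes e_2
\]
is nonnegative and has rank $2$. At every $f>0$, the second term of its CPD has
negative mass, so both terms lie in one block. By \eqref{eq:block}, that block
has $q_S\ge3$. Hence $\fl_+(\tG)=\rank_+(\tG)=3$.
\end{example}

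In general, a term of negative mass must share its block with enough positive
mass to cover it. This leads to a partition problem.

\begin{definition}
For $w\in\RR^R$ with positive sum, $\beta(w)$ is the largest number of parts in
a partition of $\{1,\dots,R\}$ such that $w$ has positive sum on every part.
\end{definition}

\begin{theorem}\label{thm:formula}
Let $\tG=\sum_{l=1}^RP_l$ be a decomposition of a core in which all $d$ factor
matrices have full column rank, and put $w(f)=(P_1(f),\dots,P_R(f))$. If
$\tG(f)>0$, then
\begin{equation}\label{eq:formula}
  \pi_f(\tG)\ge(d-1)R-(d-2)\,\beta(w(f)),
\end{equation}
with equality when no entry of $w(f)$ is zero. If $\tG\ge0$, then
\[
  \fl_+(\tG)=(d-1)R-(d-2)\max_{f>0}\beta(w(f)).
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:blocks} to an $f$-positive decomposition. Since
$r_i(S)=|S|$, every block has $q_S\ge(d-1)|S|-(d-2)$. There are at most
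$\beta(w(f))$ blocks, and summing over them gives \eqref{eq:formula}.

If no entry of $w(f)$ is zero, apply Lemma~\ref{lem:peel} to each part $S$ of an
optimal partition. That part needs at most $(d-1)(|S|-1)+1=(d-1)|S|-(d-2)$
terms, so equality holds.

Finally, a partition into parts of positive mass keeps this property under a
small change of $f$. The maximum over $f>0$ is therefore attained at a point
where no entry of $w(f)$ is zero, and Proposition~\ref{prop:floor} gives the
last formula.
\end{proof}

The theorem also gives the exact nonnegative rank of a family of tensors.

\begin{example}\label{ex:family}
Let $w\in\RR^R$ have nonzero entries and positive sum, and put
\[
  \tG_{w,\delta}=\sum_{l=1}^Rw_l\,(\one+\delta e_l)^{\otimes d},
  \qquad \delta>0 .
\]
This is a core of rank $R$. We claim that for all small $\delta$ it is
nonnegative and
\[
  \rank_+(\tG_{w,\delta})=(d-1)R-(d-2)\beta(w).
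\]
Take $f=(\one,\dots,\one)$. The tensor $\tG_{w,\delta}$ is the image of the
diagonal tensor with entries $w_l$ under the loadings $\one\one^\top+\delta I$.
Theorem~\ref{thm:formula} and Proposition~\ref{prop:floor}, applied to the
diagonal tensor, give nonnegativity and the upper bound. Every nonnegative
decomposition of $\tG_{w,\delta}$ is $f$-positive, and the terms displayed above
have masses $(R+\delta)^dw_l$. Thus \eqref{eq:formula} gives the lower bound.
\end{example}

\subsection{Cores with the Largest Nonnegative Floor}

Both bounds of Theorem~\ref{thm:upper} are attained by $\fl_+$.

\begin{theorem}\label{thm:sharp}
For all $d\ge2$ and $R\ge1$, there is a nonnegative $d$-way core of rank $R$
with
\[
  \fl_+(\tG)=\rank_+(\tG)=(d-1)(R-1)+1 .
\]
For all $1\le n\le R$, there is a nonnegative $R\times R\times n$ core of rank
$R$ with $\fl_+(\tG)=R+n-1$.
\end{theorem}

\begin{proof}
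For the first claim, take $w=(R,-1,\dots,-1)$ in Example~\ref{ex:family}. At
every $f>0$ only the first term has positive mass, so $\beta(w(f))=1$.

For the second, choose positive vectors $c_1,\dots,c_R$ that span $\RR^n$, put
$a_l=\one+e_l\in\RR^R$, and let
\[
  \tG=K\,a_1\otimes a_1\otimes c_1-\sum_{l=2}^Ra_l\otimes a_l\otimes c_l,
\]
with $K>0$ so large that $\tG\ge0$. The $a_l$ are independent, so the unfoldings
have ranks $R,R,n$ and $\tG$ is a core of rank $R$. At every $f>0$ only one term
has positive mass, so Lemma~\ref{lem:blocks} yields a single block. It has
$q_S\ge2-R+2(R-1)+(n-1)=R+n-1$. Theorem~\ref{thm:upper} gives the reverse
inequality.
\end{proof}

The equality $\fl_+(\tG)=\rank_+(\tG)$ says that the nonnegative rank is
preserved to the core for \emph{every} choice of nonnegative loadings of full
column rank. For matrices, this happens only when $\rank_+(\tG)=\rank(\tG)$. By
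Theorem~\ref{thm:sharp}, there are other such cores in every order $d\ge3$.

\section{Real Loadings and Rank Deficient Factors}
\label{sec:real}

With real loadings the vectors $f_i$ are unrestricted, and they can be used to
change the signs of the masses. Recall that the \emph{Kruskal rank} of a matrix
is the largest $k$ such that every $k$ of its columns are independent.

\begin{proposition}\label{prop:kruskal}
Suppose that a core $\tG$ of rank $R$ has a CPD whose factor matrices have
Kruskal ranks $k_1,\dots,k_d$. If $R\le1+\sum_i(k_i-1)$, then $\fl(\tG)=R$.
\end{proposition}

\begin{proof}
Let $P_l=a_l^{(1)}\otimes\dots\otimes a_l^{(d)}$ be the terms. Divide
$\{2,\dots,R\}$ into possibly empty sets $I_1,\dots,I_d$ with
$|I_i|\le k_i-1$. For $l\notin I_i$, the vector $a_l^{(i)}$ lies outside the
span of the mode-$i$ factors indexed by $I_i$. We can therefore choose $f_i$ so
that $f_i^\top a_l^{(i)}=0$ exactly when $l\in I_i$. After changing the sign of
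$f_1$ if necessary, $P_1(f)>0$.

For $l\in I_i$, put $s_l=\prod_{j\ne i}f_j^\top a_l^{(j)}\neq0$. Choose $g_i$
with $g_i^\top a_l^{(i)}=s_l$ for all $l\in I_i$. Then
$P_l(f+\delta g)=\delta s_l^2+O(\delta^2)$ for $l\ge2$, so the CPD is
$(f+\delta g)$-positive for small $\delta>0$.
\end{proof}

The hypothesis holds under Kruskal's uniqueness condition
$2R\le1+\sum_i(k_i-1)$ \cite{Kr,LP}. It also holds as soon as one factor matrix
has full column rank, as in all the examples of Section~\ref{sec:nonneg}. A gap
between $\fl$ and $\rank$ therefore requires all the factor matrices to be rank
deficient. To obstruct the choice of signs in that case, we use the classical
variation diminishing property \cite{GaK}.

\begin{lemma}\label{lem:signs}
Let $P_l=(-1)^la_l^{(1)}\otimes\dots\otimes a_l^{(d)}$ for $1\le l\le R$.
Suppose that $n_i\le R$ and that all maximal minors of each $n_i\times R$ matrix
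$[a_1^{(i)}|\cdots|a_R^{(i)}]$ are positive. Then for every $f$, at least
$\frac12\bigl(R-1-\sum_i(n_i-1)\bigr)$ of the terms satisfy $P_l(f)\le0$.
\end{lemma}

\begin{proof}
A small change of $f$ keeps positive masses positive, so we may assume that no
mass is zero. By Cramer's rule, any $n_i+1$ columns of the $i$-th matrix satisfy
a linear relation with strictly alternating coefficients. Hence the sequence
$(f_i^\top a_l^{(i)})_l$ has at most $n_i-1$ sign changes. It follows that
$P_l(f)$ and $P_{l+1}(f)$ have opposite signs for at least
$R-1-\sum_i(n_i-1)$ values of $l$. Each term of negative mass belongs to at most
two of these pairs.
\end{proof}

We call a list of matrices \emph{generic} if all their entries together are
algebraically independent over $\QQ$. The facts about generic points that we
use, labeled (G1)--(G4), are stated in the Appendix. Matrices with positive
maximal minors form an open set that contains Vandermonde matrices, so the
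matrices in Lemma~\ref{lem:signs} can be chosen generic.

\begin{example}
The bound on $R$ in Proposition~\ref{prop:kruskal} cannot in general be raised
by one. Take three generic $16\times47$ matrices in Lemma~\ref{lem:signs}, so
that $R=47=2+\sum_i(k_i-1)$. By \cite[Theorem 1.1]{CO}, a general
$16\times16\times16$ tensor of any given rank at most $64$ has a unique CPD.
Hence $\sum_lP_l$ is the only decomposition of its sum $\tG$ into at most $47$
terms. By the lemma it is $f$-positive for no $f$, so $\fl(\tG)>\rank(\tG)$.
\end{example}

\subsection{Three-Way Decompositions with Few Extra Terms}

Uniqueness of the CPD gives a gap of only one. For a larger gap, we must control
decompositions that are longer than the CPD. In this subsection,
\[
  n\ge8,\qquad R=2N+8n,\qquad V_1=V_2=\RR^N,\qquad V_3=\RR^n,
\]
and $N$ is sufficiently large in terms of $n$. The matrices
$A,B\in\RR^{N\times R}$ and $C\in\RR^{n\times R}$ are generic, with columns
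$a_l,b_l,c_l$. We put $P_l=a_l\otimes b_l\otimes c_l$ and
\[
  W=\spn\{b_l\otimes c_l\}\subset V_2\otimes V_3,\qquad
  U=\spn\{a_l\otimes c_l\}\subset V_1\otimes V_3 .
\]
Given a second decomposition
\begin{equation}\label{eq:second}
  \sum_{l=1}^RP_l=\sum_{j=1}^qQ_j,\qquad Q_j=x_j\otimes y_j\otimes z_j,
\end{equation}
we put $\widehat W=W+\spn\{y_j\otimes z_j\}$ and
$\widehat U=U+\spn\{x_j\otimes z_j\}$. We will show that if one of these spaces
is small, then most of the $P_l$ are sums of terms $Q_j$. If both are large,
then $q$ is large. The first step describes the matrices of low rank in $W$.

\begin{lemma}\label{lem:sparse}
Let $M=\sum_{l\in\Lambda}\lambda_l\,b_l\otimes c_l$ with all $\lambda_l\ne0$. If
$\rank(M)\le n-3$, then the column space of $M$ is $\spn\{b_l:l\in\Lambda\}$ and
its row space is $\spn\{c_l:l\in\Lambda\}$. In particular, $\dim W=R$.
\end{lemma}

\begin{proof}
Any $n$ of the $b_l$, and any $n$ of the $c_l$, are independent. It therefore
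suffices to show that $|\Lambda|<n$. There is a $3\times n$ matrix $H$ of rank
$3$ with
\[
  \sum_{l\in\Lambda}\lambda_l\,b_l\otimes Hc_l=0 .
\]
If $|\Lambda|\ge n$, then the vectors $\lambda_lHc_l$ span $\RR^3$. The entries
of $B$ then satisfy $3N$ independent linear equations over the field
$\QQ(C,H,\lambda)$. This field has transcendence degree at most $3n+R$ over
$\QQ(C)$. By (G1), $3N\le3n+R=2N+11n$, which is false for $N>11n$.
\end{proof}

\begin{lemma}\label{lem:small}
If $\dim\widehat W\le R+n-6$ or $\dim\widehat U\le R+n-6$, then all but at most
$3n$ of the $P_l$ are sums of subfamilies of the $Q_j$.
\end{lemma}

\begin{proof}
By symmetry, assume that $\dim\widehat W=R+k$ with $k\le n-6$. Renumber the
$Q_j$ so that $y_1\otimes z_1,\dots,y_k\otimes z_k$ complete the
$b_l\otimes c_l$ to a basis of $\widehat W$. Let $Y=\spn\{y_1,\dots,y_k\}$, and
denote images in $V_2/Y$ by a bar. For each $j$, expand
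\begin{equation}\label{eq:expand}
  y_j\otimes z_j=\sum_{l=1}^R\lambda_{jl}\,b_l\otimes c_l
  +\sum_{t=1}^k\mu_{jt}\,y_t\otimes z_t .
\end{equation}
Comparing coefficients in \eqref{eq:second} gives
\begin{equation}\label{eq:coeff}
  a_l=\sum_j\lambda_{jl}x_j .
\end{equation}
The first sum in \eqref{eq:expand} has rank at most $k+1\le n-3$, and its column
space lies in $Y+\RR y_j$. By Lemma~\ref{lem:sparse},
\begin{equation}\label{eq:parallel}
  \bar b_l\in\RR\bar y_j\quad\text{whenever }\lambda_{jl}\ne0 .
\end{equation}
We now set aside two kinds of indices.

Call $l$ \emph{collapsed} if $\bar b_l=0$, or if $\bar b_l$ is a nonzero
multiple of $\bar b_{l'}$ for some $l'\ne l$. There are at most $2k$ collapsed
indices. Otherwise, by adding one or two indices at a time, we could form a set
$L$ of size $2k+1$ or $2k+2$ in which every nonzero $\bar b_l$ is parallel to
another one from $L$. These $\bar b_l$ span a space of dimension at most
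$|L|/2$. But the $b_l$ with $l\in L$ are independent, so that dimension is at
least $|L|-k>|L|/2$.

Call $l$ \emph{movable} if $\widehat W$ contains $v_l\otimes c_l$ for some
$v_l\notin\RR b_l$. There are at most $k$ movable indices. Otherwise, take a set
$L$ of $k+1$ of them. Some nontrivial combination
$\sum_{l\in L}\nu_lv_l\otimes c_l$ lies in $W$, and we write it as
$\sum_{l\in\Lambda}\lambda_lb_l\otimes c_l$ with all $\lambda_l\ne0$. Its rank
is at most $k+1$. By Lemma~\ref{lem:sparse}, each $c_l$ with $l\in\Lambda$ lies
in $\spn\{c_{l'}:l'\in L\}$. Since any $k+2$ of the $c_l$ are independent,
$\Lambda\subset L$. Comparing the coefficients of the $c_l$ now gives
$\nu_lv_l\in\RR b_l$ for every $l\in L$, so all $\nu_l$ vanish, a contradiction.

Let $l$ be neither collapsed nor movable, and suppose that $\lambda_{jl}\ne0$.
By \eqref{eq:parallel}, every $l'\neq l$ with $\lambda_{jl'}\ne0$ has
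$\bar b_{l'}=0$. Reducing \eqref{eq:expand} modulo $Y$ gives
$\bar y_j\otimes z_j=\lambda_{jl}\bar b_l\otimes c_l\ne0$, so $z_j$ is parallel
to $c_l$. Since $l$ is not movable, $y_j$ is parallel to $b_l$. Hence
$y_j\otimes z_j=\lambda_{jl}b_l\otimes c_l$, and by \eqref{eq:coeff},
\[
  \sum_{j:\,\lambda_{jl}\ne0}Q_j
  =\Bigl(\sum_j\lambda_{jl}x_j\Bigr)\otimes b_l\otimes c_l=P_l .
\]
At most $3k\le3n$ indices were set aside.
\end{proof}

For the other case, put $\tau=2N+n-2$. Given subspaces
$W'\subset V_2\otimes V_3$ and $U'\subset V_1\otimes V_3$, define
\[
  E(W',U')=V_1\otimes W'+V_2\otimes U'+\sum_{l=1}^Ra_l\otimes b_l\otimes V_3
  \subset V_1\otimes V_2\otimes V_3,
\]
where in the second summand $V_2$ is placed in mode $2$.

\begin{lemma}\label{lem:large}
There is a constant $\kappa_n$, depending only on $n$, such that
\[
  \dim E(W',U')\ge R\tau+2N(n-7)-\kappa_n
\]
for all subspaces $W'\supset W$ and $U'\supset U$ of dimension $R+n-5$.
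\end{lemma}

\begin{proof}
We prove this over $\CC$, and we put $k=n-5$. For a fixed value of $\kappa_n$,
consider all tuples $(A,B,C,W',U')$, generic or not, such that $W'$ and $U'$
have dimension $R+k$, contain all $b_l\otimes c_l$ and all $a_l\otimes c_l$
respectively, and violate the inequality. They form a Zariski closed subset,
defined over $\QQ$, of the product of an affine space and two Grassmannians. By
(G3), it suffices to find one triple $(A,B,C)$ that admits no violating pair
$(W',U')$.

Take a bipartite graph with $N$ left vertices $g$ and $N$ right vertices $h$.
Its edges are $(g,g)$ and $(g,g+1)$ for all $g$ modulo $N$, together with
$(g,g+2)$ for $1\le g\le8n$. It has $R$ edges. On each side, $8n$ vertices have
degree $3$ and the others have degree $2$. For the $l$-th edge $(g,h)$, set
$a_l=e_g$ and $b_l=e_h$, and keep $C$ generic. Let $C_g$ and $C^h$ be the spans
of the vectors $c_l$ on the edges at $g$ and at $h$. Then
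$U=\bigoplus_ge_g\otimes C_g$ and $W=\bigoplus_he_h\otimes C^h$.

For this triple, the set of violating pairs is closed and is invariant under the
invertible diagonal matrices acting on $V_1$ and $V_2$. If it is nonempty, then
by (G4) it contains a fixed pair. A fixed pair has the form
\[
  U'=\bigoplus_ge_g\otimes D_g,\qquad W'=\bigoplus_he_h\otimes D^h,
  \qquad D_g\supset C_g,\quad D^h\supset C^h .
\]
It remains to prove the inequality for such a pair. Call a vertex
\emph{enlarged} if its inclusion is strict. At most $k$ vertices on each side
are enlarged, and every $D_g$ and $D^h$ has dimension at most $k+3=n-2$.
Decomposing $E(W',U')$ according to the cells $e_g\otimes e_h$ gives
\begin{equation}\label{eq:cells}
  \dim E(W',U')=Rn+\sum_{(g,h)\text{ not an edge}}\dim(D_g+D^h).
\end{equation}

We claim that the sum $D_g+D^h$ is direct for all but $O_n(1)$ non-edges, where
$O_n(1)$ denotes a quantity bounded in terms of $n$ alone. If neither vertex is
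enlarged, the two spaces are spanned by disjoint sets of columns of $C$, at most
six in total, and the sum is direct. At most $k^2$ pairs have both vertices
enlarged. Now fix an enlarged $h$. The entries of a basis of $D^h$ generate a
field $K$ of transcendence degree at most $n^2$ over $\QQ$. Let $g$ have degree
$2$. Since $\dim D^h\le n-2$, the condition $C_g\cap D^h\ne0$ imposes a nonzero
polynomial equation over $K$ on the two columns of $C$ at $g$. Different $g$
involve disjoint sets of columns, so by (G1) at most $n^2$ of them satisfy this
condition. Only $8n$ vertices $g$ have degree $3$. The same argument applies to
an enlarged $g$, which proves the claim.

The sum of $\dim D_g+\dim D^h$ over all pairs $(g,h)$ is $2N(R+k)$. Its sum over
the edges is $8N+O_n(1)$, because all but $O_n(1)$ of the $2N+8n$ edges
contribute $4$. By \eqref{eq:cells},
\[
  \dim E(W',U')\ge Rn+2N(R+k)-8N-O_n(1).
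\]
Since $R\tau=Rn+2NR-4N-16n$, the right side equals $R\tau+2N(k-2)-O_n(1)$. As
$k-2=n-7$, no fixed pair violates the inequality when $\kappa_n$ is large
enough.
\end{proof}

We combine the two cases by differentiating \eqref{eq:second}, as in Terracini's
lemma \cite{La}.

\begin{theorem}\label{thm:rigid}
Let $n\ge8$, let $N$ be sufficiently large in terms of $n$, and let $R=2N+8n$.
Let $P_1,\dots,P_R\in\RR^{N\times N\times n}$ be rank-1 tensors with generic
factor matrices. In every decomposition $\sum_lP_l=\sum_{j=1}^qQ_j$ into
$q\le R+n-8$ rank-1 terms, all but at most $3n$ of the $P_l$ are sums of
subfamilies of the $Q_j$.
\end{theorem}

\begin{proof}
For a rank-1 tensor $Q=x\otimes y\otimes z$, the space
\[
  T(Q)=V_1\otimes y\otimes z+x\otimes V_2\otimes z+x\otimes y\otimes V_3
\]
has dimension $\tau$. Put $E=\sum_jT(Q_j)$, so that $\dim E\le q\tau$. By (G2),
the partial derivative with respect to any entry of $A$, $B$ or $C$ extends to a
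derivation of the field $\RR$. Apply it to every entry of \eqref{eq:second}. By
the product rule, the right side becomes an element of $E$. The tensors obtained
on the left side span $\sum_lT(P_l)$. Hence $E$ contains every $T(P_l)$, and so
$E\supset E(\widehat W,\widehat U)$.

Suppose that the conclusion fails. By Lemma~\ref{lem:small}, both $\widehat W$
and $\widehat U$ have dimension at least $R+n-5$. Applying Lemma~\ref{lem:large}
to subspaces of them gives
\[
  (R+n-8)\tau\ge\dim E\ge R\tau+2N(n-7)-\kappa_n .
\]
This says that $2N\le(n-8)(n-2)+\kappa_n$, which is false for large $N$.
\end{proof}

\begin{theorem}\label{thm:threeway}
Let $n\ge8$. Over all three-way cores $\tG$ with smallest side $n$,
\[
  n-7\le\max_{\tG}\bigl(\fl(\tG)-\rank(\tG)\bigr)\le n-1 .
\]
The same holds if $\tG$ is required to be nonnegative.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take $N$ and
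$R$ as in Theorem~\ref{thm:rigid}, and choose generic $A,B,C$ with positive
maximal minors. Let
\[
  \tG=\sum_{l=1}^R(-1)^l\,a_l\otimes b_l\otimes c_l .
\]
The families $(b_l\otimes c_l)$ and $(a_l\otimes c_l)$ are independent by
Lemma~\ref{lem:sparse} and symmetry. The family $(a_l\otimes b_l)$ is
independent at the special triple in the proof of Lemma~\ref{lem:large}, and
hence at a generic triple. Thus $\tG$ is an $N\times N\times n$ core, and
$\rank(\tG)\le R$.

Suppose that, for some $f$, the core $\tG$ has an $f$-positive decomposition of
length at most $R+n-8$. Absorbing the signs into the $a_l$ preserves genericity,
so Theorem~\ref{thm:rigid} applies. It shows that all but at most $3n$ of the
signed terms have positive mass at $f$. By Lemma~\ref{lem:signs}, the number of
terms that do not have positive mass is at least
\[
  \tfrac12\bigl(R-1-(2N+n-3)\bigr)=\tfrac12(7n+2)>3n .
\]
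This contradiction and Proposition~\ref{prop:floor} give $\fl(\tG)\ge R+n-7$.

Invertible changes of basis in the modes affect neither $\fl$ nor $\rank$. By
Proposition~\ref{prop:floor} and Theorem~\ref{thm:upper}, one such change makes
$\tG$ nonnegative.
\end{proof}

\subsection{Cores of Higher Order}

In higher order, the gap can be a multiple of the rank. Here we use terms that
almost cancel in pairs, so that very few of them can appear in a positive
decomposition.

\begin{theorem}\label{thm:dway}
Let $d\ge4$. Over all $d$-way cores $\tG$,
\[
  \lfloor d/2\rfloor-1\le\sup_{\tG}\frac{\fl(\tG)}{\rank(\tG)}\le d-1 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}. Let $n>2d$ be even, and
put $R=n^2$ and $g=\lfloor d/2\rfloor$. For each mode $i$, choose vectors
$x_1^{(i)},\dots,x_{R/2}^{(i)}\in\RR^n$, any $n$ of which are independent. By
compactness, there is $\eta>0$ such that each unit vector $f_i$ satisfies
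$|f_i^\top x_j^{(i)}|<2\eta$ for at most $n-1$ indices $j$.

Let $P_{2j-1}$ and $-P_{2j}$ be rank-1 tensors whose mode-$i$ factors lie within
distance $\eta$ of $x_j^{(i)}$. Choose these factors generic, and so close to
the $x_j^{(i)}$ that $\tG=\sum_{l=1}^RP_l$ has Frobenius norm less than
$\eta^d$. By genericity, any $n$ factors in one mode are independent, and the
$R$ products of factors over any two or more modes are independent. Hence $\tG$
is a core. Its unfolding with modes $1,2$ against the others has rank $R$, so
$\rank(\tG)=R$.

Take an $f$-positive decomposition of $\tG$, with the $f_i$ scaled to unit
length, and apply Lemma~\ref{lem:blocks}. All but at most $2dn$ terms satisfy
$|P_l(f)|\ge\eta^d>\tG(f)$. By the first part of \eqref{eq:block}, at most $2dn$
blocks have $|S|=1$. If $2\le|S|\le n$, then
\[
  q_S\ge(d-1)|S|-(d-2)\ge\tfrac d2|S|\ge(g-1)|S| .
\]
If $|S|>n$, merge the modes into $g$ groups of size two or three. In each group
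the factors have rank $|S|$, so
\[
  q_S\ge2-|S|+g(|S|-1)\ge(g-1)(1-1/n)|S| .
\]
Summing over the blocks gives $\fl(\tG)\ge(g-1)(1-1/n)(n^2-2dn)$. Divide by
$R=n^2$ and let $n\to\infty$.
\end{proof}

\appendix
\section{Basics of Generic Points}

We use the following standard facts. For (G1) and (G2), see
\cite[Chapter VIII]{Lang}. Fact (G3) follows from the completeness of projective
varieties, and (G4) is a case of the Borel fixed point theorem
\cite[Theorem 10.4]{Bo}.

\begin{enumerate}
\item[(G1)] Let $k\subset K\subset\CC$ be fields, where $K$ has transcendence
degree at most $t$ over $k$. If $m$ numbers are algebraically independent over
$k$, then they generate an extension of $K$ of transcendence degree at least
$m-t$. In particular, they satisfy at most $t$ independent linear equations over
$K$, and at most $t$ pairwise disjoint subfamilies of them are algebraically
dependent over $K$.

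\item[(G2)] If $\xi_1,\dots,\xi_m\in\RR$ are algebraically independent over
$\QQ$, then each partial derivative $\partial/\partial\xi_s$ on
$\QQ(\xi_1,\dots,\xi_m)$ extends to a derivation of $\RR$, that is, to an
additive map $\partial:\RR\to\RR$ with
$\partial(xy)=x\,\partial y+y\,\partial x$.

\item[(G3)] Let $Z$ be a projective variety, and let
$\mathcal B\subset\CC^m\times Z$ be Zariski closed, both defined over $\QQ$. The
projection of $\mathcal B$ to $\CC^m$ is Zariski closed and defined over $\QQ$.
If it misses one point, then it misses every point whose coordinates are
algebraically independent over $\QQ$.

\item[(G4)] An algebraic action of a torus $(\CC^*)^s$ on a nonempty complex
projective variety, irreducible or not, has a fixed point.
\end{enumerate}

\end{document}
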